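# Proximal Gauss–Newton steps for sparse diffusion operators in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** With box constraints, a Proximal Gauss–Newton step minimizes $\|Lv-b\|^2$ over a box, where $L$ is the Jacobian. Let $L\in\mathbb R^{N\times N}$ be nonsingular, symmetric and diagonally dominant, with positive diagonal, nonpositive off-diagonal entries and boundedly many nonzeros per row. For polynomially bounded data, we give a randomized method that computes the step to any inverse-polynomial accuracy in $N^{8/5+o(1)}$ arithmetic operations. The graph of $L$ is arbitrary, and the exponent does not depend on the contrast of the coefficients. On two- and three-dimensional grids with bounded contrast, the exponent becomes $15/11$. Without diagonal dominance, a subquadratic bound would imply one for general sparse linear programs with bounded data.

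## Introduction

The Proximal Gauss–Newton (PGN) method [2] minimizes $\frac12\|F(x)\|^2+J(x)$ by linearizing $F$ at each iterate. Graziani [1] studies this method and a Levenberg–Marquardt variant (PGN-LM), and applies both to the discretized equation $-\Delta u+e^u=f$ with a box constraint $C$. A step of either method is an instance of

$$
\min_{v\in C}\ \Phi(v):=\frac12\|Lv-b\|^2+\frac\mu2\|v-\hat v\|^2, \tag{Q}
$$

where $L$ is the Jacobian and $\mu\ge0$ is the damping parameter. The thesis identifies (Q) as the bottleneck, and asks for a multilevel method whose cost grows moderately with the dimension $N$. Its evidence on this question is numerical.

For a diffusion equation with a nondecreasing reaction term, $L$ is a weighted graph Laplacian plus a nonnegative diagonal. Without the box and with $\mu=0$, the step takes nearly linear time [3, 4]. Projecting onto a box in the metric $L$ takes almost linear time, by the flow algorithms of [5] for one-sided bounds and of [6] in general. The Gauss–Newton metric, however, is $L^2$. This matrix has positive off-diagonal entries, and those results do not apply to it.

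The available alternatives are more expensive. Accelerated projected gradient costs about $N\operatorname{cond}(L)$, which is $N^2$ for the five-point Laplacian and grows with the contrast of the coefficients. General interior point methods cost about $N^{2.38}$ [7]. For linear programs with grid structure, separators give $N^{3/2}$ in two dimensions and $N^{11/6}$ in three [8], but a general graph has no small separators. Two-level methods for fourth-order variational inequalities [9, 10] rely on finite element geometry, and the nonsmooth multigrid method of [11] has a sublinear convergence guarantee.

Our main result is the following.

**Main theorem.** *Let $L$ be symmetric and nonsingular, with nonpositive off-diagonal entries, nonnegative row sums and boundedly many nonzeros per row. Assume that the data are polynomially bounded (Assumption 1). For every fixed $c$, a randomized algorithm solves (Q) to accuracy $N^{-c}$, with high probability, in $N^{8/5+o(1)}$ arithmetic operations. If $L$ is a two- or three-dimensional grid matrix of bounded contrast plus a nonnegative diagonal, then $N^{15/11+o(1)}$ operations suffice.*

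Nothing is assumed about the active set, the multipliers or the smallness of the residual. To our knowledge, this is the first subquadratic bound for (Q) on general graphs of bounded degree. No such bound is known even for general sparse linear systems [12].

The proof rests on one observation. Let $M$ be the Laplacian of the same graph with *squared* weights, suitably scaled. Then $L^2\preceq M$, and the eigenvalues $\theta_j$ of $M^{-1}L^2$ satisfy

$$
\sum_j\theta_j^{-1/2}=O(N\log N)
$$

for all weights. A Levenberg–Marquardt step damped by a multiple of $M$ therefore reduces to second-order obstacle problems, and it leaves only a few directions unresolved. A cutting-plane method on a coarse level resolves those directions.

Several ingredients have precedents. Trace bounds control the conjugate gradient method in [13]. Our cutting-plane potential is a regularized form of Vaidya's barrier [14], and its determinant bound resembles that of the second-order perceptron [15]. Acceleration by line search goes back to Nemirovski, and is combined with cutting planes in [16].

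The text has four chapters.

- **Chapter 1** fixes the setting and recalls the algorithms used as subroutines.
- **Chapter 2** proves the spectral estimate and analyzes the cutting-plane method.
- **Chapter 3** builds the two-level method and proves the main theorem.
- **Chapter 4** gives applications and shows what happens without diagonal dominance.

## Chapter 1. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_H^2=v^\top Hv$. The singular values of a matrix $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. Its Schatten norms are $\|X\|_p=(\sum_j\sigma_j(X)^p)^{1/p}$, so $\|X\|_2$ is the Frobenius norm. Costs count operations on real numbers, including square roots.

### 1.1 Diffusion matrices

**Definition 1.1** (Diffusion matrix). *A diffusion matrix is a nonsingular symmetric matrix $L\in\mathbb R^{N\times N}$ with nonpositive off-diagonal entries and nonnegative row sums.*

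We associate with $L$ a graph on $\{0,1,\dots,N\}$, where $0$ is called the ground. Each nonzero $L_{ij}$ with $i<j$ gives an edge of weight $-L_{ij}$. Each positive row sum gives an edge of that weight to the ground. The graph is connected because $L$ is nonsingular.

Let $B$ be the signed edge–vertex incidence matrix without the ground column, and let $W=\operatorname{diag}(w_e)$ contain the weights. Then

$$
L=B^\top WB .
$$

Let $\Delta$ bound the number of nonzeros in a row of $L$, and put $m=\Delta N$. We assume $m\ge2$. Every vertex except the ground has degree at most $\Delta$. Hence there are at most $m$ edges, and $\|B\|^2\le2\Delta$.

**Assumption 1** (Bounded data). *For a fixed $c\ge1$, all weights $w_e$ lie in $[m^{-c},m^c]$, and $\mu$ is zero or lies in the same interval. The box $C=[\underline v,\overline v]$ is nonempty. The entries of $b,\hat v,\underline v,\overline v$ are at most $m^c$ in absolute value.*

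Under this assumption, $\|L\|$ and $\|L^{-1}\|$ are polynomially bounded. The second bound follows by joining each vertex to the ground by a path.

Problem (Q) has a unique solution $v_*$, with value $\Phi_*$, and

$$
\Phi(v)-\Phi_*\ge\tfrac12\|L(v-v_*)\|^2\qquad(v\in C). \tag{1.1}
$$

Solving a problem *to accuracy $\varepsilon$* means finding a feasible point whose value is within $\varepsilon$ of the minimum. The notation $\tilde O$ hides powers of $\log m$. *With high probability* means with failure probability below any prescribed inverse power of $m$.

### 1.2 Algorithms

**Theorem 1.2** (Linear systems [4]). *Under Assumption 1, one can construct in $\tilde O(m)$ operations, with high probability, a symmetric linear operator $G$ with $\|I-LG\|\le\frac12$. Applying $G$ costs $\tilde O(m)$.*

The operator $G$ consists of $O(\log m)$ Richardson steps, preconditioned by the approximate Cholesky factorization of [4].

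An *obstacle problem* is a problem $\min_{v\in C}\frac12v^\top L'v-h^\top v$, where $L'=B'^\top W'B'$ is a diffusion matrix.

**Theorem 1.3** (Obstacle problems [6]). *Consider an obstacle problem with $O(m)$ edges, whose weights, inverse weights, bounds and linear term are polynomially bounded. It can be solved to any inverse-polynomial accuracy in $m^{1+o(1)}$ operations, with high probability.*

*Proof.* The dual problem is

$$
\min\Big\{\sum_e\frac{j_e^2}{2w'_e}+\sum_i\max(\underline v_it_i,\overline v_it_i)\ :\ B'^\top j+t=h\Big\}.
$$

This is a flow problem in which $t_i$ flows along an additional edge from $i$ to the ground. Its edge costs are convex quadratics or maxima of two linear functions, and its data and optimal flow are polynomially bounded. The convex flow theorem of [6, Section 10] solves such a problem to any inverse-polynomial accuracy in $m^{1+o(1)}$ operations.

The optimal $j$ equals $W'B'v'$, where $v'$ is the primal solution. The dual cost is strongly convex in $j$, so the computed $j$ is within any prescribed inverse-polynomial distance of the optimal one. Summing $j_e/w'_e$ along a spanning tree and projecting onto $C$ recovers $v'$, with a polynomial loss in accuracy. ∎

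**Theorem 1.4** (Inexact acceleration [17, Proposition 4]). *Let $\varphi$ be quadratic, with $\theta Q\preceq\nabla^2\varphi\preceq Q$ for some $Q\succ0$ and $\theta\in(0,1)$. Let $J$ be proper, convex and lower semicontinuous. Run the accelerated proximal gradient method in the metric $Q$, solving each subproblem*

$$
\min_v\ \langle\nabla\varphi(x),v\rangle+\tfrac12\|v-x\|_Q^2+J(v)
$$

*to accuracy $\varepsilon'$. If the initial objective gap is $\delta_0$, then the gap after $j$ steps is $O\big((1-\sqrt\theta)^j\delta_0+\varepsilon'/\theta^2\big)$.*

The last tool is a standard random restriction.

**Lemma 1.5** (Random restriction [18, 19]). *Let $Y$ have at most $m$ rows and at most $m$ columns, with $\|Y\|\le1$ and $\|Y\|_2^2\le k$, where $1\le k\le m$. Without knowing $Y$, one can draw a matrix $S$ with $N_H$ rows, $k\le N_H=O(k\log^2m)$, such that with high probability*

$$
\|Y^\top S^\top SY-Y^\top Y\|\le\tfrac12 .
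$$

*Applying $S$ or $S^\top$ costs $\tilde O(m)$.*

*Proof.* Pad the number of rows to a power of two $m'\le2m$. Multiply by independent random signs and then by the orthogonal Hadamard matrix.

The norm of each resulting row is a convex, $m'^{-1/2}$-Lipschitz function of the signs, with mean at most $\sqrt{k/m'}$. By concentration, all squared row norms are $O(k\log m/m')$ with high probability.

Now sample $N_H$ rows uniformly and independently, and scale them by $\sqrt{m'/N_H}$. Then $Y^\top S^\top SY$ is a sum of independent positive semidefinite matrices of norm $O(k\log m/N_H)$, with mean $Y^\top Y\preceq I$. The matrix Bernstein inequality gives the claim. ∎

## Chapter 2. Damping and cutting planes

### 2.1 The damping matrix

The vector $WBv$ lists the fluxes of $v$ along the edges. Define

$$
Z=\sqrt{2\Delta}\,WB,\qquad M=Z^\top Z=2\Delta\,B^\top W^2B,\qquad T=ZL^{-1}.
$$

The matrix $M$ is again a diffusion matrix. Since $Lv=B^\top(WBv)$ and $\|B\|^2\le2\Delta$,

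$$
L^2\preceq M. \tag{2.1}
$$

The eigenvalues of $M^{-1}L^2$ are $\sigma_j(T)^{-2}$. The next result shows that few of them can be small.

**Theorem 2.1** (Trace norm of the flux operator). *Let $\ell=1+\lceil\log_2N\rceil$. For every diffusion matrix, with no restriction on the weights,*

$$
\|WBL^{-1}\|_1\le\sqrt2\,N\ell .
$$

*In particular, $\|T\|_1\le2m\ell$.*

*Proof.* Column $j$ of $WBL^{-1}$ is the electrical current produced by a unit source at $j$ and a sink at the ground. Draw a spanning tree $\mathcal T$ with probability proportional to $\prod_{e\in\mathcal T}w_e$. By Kirchhoff's theorem [20, Chapter II], this current is the expectation of the unit flow along the path from $j$ to $0$ in $\mathcal T$. Thus

$$
WBL^{-1}=\mathbb E\,X_{\mathcal T},
$$

where the columns of $X_{\mathcal T}$ are these path flows. By convexity of the norm, it suffices to bound $\|X_{\mathcal T}\|_1$ for a fixed tree.

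The rows of $X_{\mathcal T}$ belonging to edges outside the tree vanish. The row of a tree edge is, up to sign, the indicator of the vertices that this edge separates from the ground. Number the vertices in depth-first order from the ground. Each of these $N$ sets is then an interval, and hence a disjoint union of at most $2\ell$ dyadic intervals.

This gives the familiar dyadic factorization $X_{\mathcal T}=X'X''$. The rows of $X''$ are the indicators of the dyadic intervals, on $\ell$ levels. The matrix $X'$ has $N$ nonzero rows, each with at most $2\ell$ nonzero entries, all equal to $\pm1$. Therefore

$$
\|X_{\mathcal T}\|_1\le\|X'\|_2\|X''\|_2\le\sqrt{2N\ell}\,\sqrt{N\ell}. \qquad∎
$$

The order $N\log N$ is attained by a path grounded at one end, for which $WBL^{-1}$ is the triangular matrix of ones. On grids of bounded contrast, more is true.

**Lemma 2.2** (Grids). *Let $d\in\{2,3\}$. Let $L_0$ be the $(2d+1)$-point Dirichlet matrix on a square or cubic grid, with conductances in $[w,\chi w]$. Let $L$ be $L_0$ plus a nonnegative diagonal matrix, and take $\Delta=2d+1$. Then $\|T\|_2^2=O(N\log N)$, with a constant depending only on $\chi$.*

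*Proof.* Scaling $L$ does not change $T$, so let $w=1$. The squared fluxes on edges not incident to the ground sum to at most $\chi\,v^\top Lv$.

The flux from $i$ to the ground equals $(Lv)_i$ minus the net flux on the other edges at $i$. The squared ground fluxes therefore sum to at most $2\|Lv\|^2+4\Delta\chi\,v^\top Lv$. It follows that $T^\top T\preceq O(1)\,(I+L^{-1})$.

Finally, $L\succeq A$, where $A$ is the grid matrix with unit conductances. On a grid of side $n_0$, the eigenvalues of $A$ are $\sum_{i=1}^d4\sin^2\frac{\pi j_i}{2(n_0+1)}$ with $1\le j_i\le n_0$. Hence $\operatorname{tr}L^{-1}\le\operatorname{tr}A^{-1}=O(N\log N)$. ∎

### 2.2 A cutting-plane method

To exploit these estimates, we need a cutting-plane method whose number of steps is governed by a determinant, independently of the ambient dimension.

Fix $\eta=2^{-12}$ and $z_0=0\in\mathbb R^N$. After $t$ cuts, the method holds centers $z_0,\dots,z_t$ and vectors $u_0,\dots,u_{t-1}$. Define the slacks $s_i(z)=1+\langle u_i,z_i-z\rangle$. Where they are all positive, set

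$$
H_t(z)=I+\sum_{i<t}\frac{u_iu_i^\top}{s_i(z)^2},\qquad
V_t(z)=\frac12\|z\|^2+\frac12\log\det H_t(z)-\eta\sum_{i<t}\log s_i(z).
$$

Write $\tilde u_i=u_i/s_i(z)$ and $\tau_i=\tilde u_i^\top H_t(z)^{-1}\tilde u_i\in[0,1]$. Then

$$
\nabla V_t(z)=z+\sum_{i<t}(\tau_i+\eta)\tilde u_i. \tag{2.2}
$$

**Algorithm 1** (Adding a cut)

**Require:** the current center $z_t$ and a nonzero vector $a_t$.

1. Set $u_t=a_t/\|a_t\|_{H_t(z_t)^{-1}}$ and $z=z_t$.
2. Let $H=H_{t+1}(z)$ and $g=\nabla V_{t+1}(z)$. If $\|g\|_{H^{-1}}\le\eta/2$, return $z_{t+1}=z$.
3. Replace $z$ by $z-\dfrac{\eta}{20}\dfrac{H^{-1}g}{\|g\|_{H^{-1}}}$ and go to step 2.

Every center, including $z_0$, satisfies

$$
\|\nabla V_t(z_t)\|_{H_t(z_t)^{-1}}\le\eta/2. \tag{2.3}
$$

### 2.3 Convergence analysis

**Lemma 2.3** (Increase of the potential). *For every $z$ in the domain of $V_{t+1}$, we have $V_{t+1}(z)\ge V_t(z_t)+\eta$.*

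*Proof.* Evaluate $H=H_t$, $\tilde u_i$ and $\tau_i$ at $z_t$, and write $u=u_t$. Put

$$
d=z-z_t,\qquad x_i=-\langle\tilde u_i,d\rangle>-1,\qquad \rho^2=\|d\|_H^2=\|d\|^2+\sum_{i<t}x_i^2 .
$$

Since $\|u\|_{H^{-1}}=1$, the new slack satisfies $s_t(z)\le1+\rho$. With $\kappa=(2+\rho)^{-2}\le\frac14$, we obtain

$$
H_{t+1}(z)\succeq I+\kappa uu^\top+\sum_{i<t}\frac{\tilde u_i\tilde u_i^\top}{(1+x_i)^2}.
$$

By the Cauchy–Binet formula, the function $\xi\mapsto\log\det(I+\kappa uu^\top+\sum_i e^{\xi_i}\tilde u_i\tilde u_i^\top)$ is the logarithm of a nonnegative combination of exponentials of linear functions. It is therefore convex. Its gradient at $0$ has entries $\tau_i'=\tilde u_i^\top(H+\kappa uu^\top)^{-1}\tilde u_i$. Consequently,

$$
\tfrac12\log\det H_{t+1}(z)\ge\tfrac12\log\det H+\tfrac12\log(1+\kappa)-\sum_i\tau_i'\log(1+x_i).
$$

By (2.2) and (2.3), $\langle z_t,d\rangle\ge\sum_i(\tau_i+\eta)x_i-\eta\rho/2$. Let $\omega(x)=x-\log(1+x)$ and $e_i=\tau_i-\tau_i'$. Combining these inequalities gives

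$$
\begin{aligned}
V_{t+1}(z)-V_t(z_t)\ge{}&\Big[\tfrac12\log(1+\kappa)+\sum_i\big(e_ix_i+\tau_i'\omega(x_i)\big)\Big]\\
&+\Big[\tfrac12\|d\|^2+\eta\sum_i\omega(x_i)\Big]-\frac{\eta\rho}2-\eta\log(1+\rho).
\end{aligned}
$$

Consider the first bracket. The Sherman–Morrison formula gives $e_i=\frac{\kappa}{1+\kappa}\langle\tilde u_i,H^{-1}u\rangle^2$. Since $\sum_i\tilde u_i\tilde u_i^\top\preceq H$, we have $\sum_ie_i\le\kappa$. The Cauchy–Schwarz inequality gives $e_i\le\frac\kappa{1+\kappa}\tau_i$, that is, $e_i\le\kappa\tau_i'$.

Terms with $x_i\ge0$ are nonnegative. If $x_i<0$, then $\omega(x_i)\ge x_i^2/2$, so

$$
e_ix_i+\tau_i'\omega(x_i)\ge-\frac{e_i^2}{2\tau_i'}\ge-\frac{\kappa e_i}2 .
$$

The first bracket is thus at least $\frac\kappa2-\frac{\kappa^2}4-\frac{\kappa^2}2\ge\frac\kappa4$.

For the second bracket, note that $\omega(x)\ge\omega(|x|)$ and $\frac12\|d\|^2\ge\omega(\|d\|)$. The function $s\mapsto\omega(\sqrt s)$ is concave and vanishes at $0$, so it is subadditive. The second bracket is therefore at least $\eta\,\omega(\rho)$. We conclude that

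$$
V_{t+1}(z)-V_t(z_t)\ge\frac1{4(2+\rho)^2}+\eta\Big(\frac\rho2-2\log(1+\rho)\Big).
$$

The expression multiplying $\eta$ always exceeds $-2$, and it exceeds $1$ for $\rho\ge14$. For $\rho\le14$, the first term is at least $2^{-10}=4\eta$. In both cases the sum is at least $\eta$. ∎

**Lemma 2.4** (Cost of a cut). *Algorithm 1 stops after $O(1)$ steps, and $\|z_t\|=O(t)$. The center $z_{t+1}$ is a linear combination of $a_0,\dots,a_t$. Given the Gram matrix of these vectors, its coefficients can be computed in $O((t+1)^3)$ operations.*

*Proof.* Let $z$ be in the domain of $V=V_{t+1}$, let $H=H_{t+1}(z)$, and let $\|d\|_H\le\frac12$. The relative changes $x_i=-\langle\tilde u_i,d\rangle$ of the slacks then satisfy $|x_i|\le\frac12$. In this range,

$$
(1+x)^{-2}\le1-2x+8x^2,\qquad-\log(1+x)\le-x+x^2 .
$$

Together with the concavity of $\log\det$ and $\tau_i\le1$, these inequalities give

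$$
V(z+d)\le V(z)+\langle\nabla V(z),d\rangle+5\|d\|_H^2 .
$$

Each execution of step 3 therefore stays in the domain and lowers $V$ by at least $\eta^2/80$. The starting value is $V_t(z_t)+\frac12\log2$, so Lemma 2.3 bounds the number of steps by an absolute constant. Each step has Euclidean length at most $\eta/20$.

Let $U$ have columns $\tilde u_i$. Then $H^{-1}=I-U(I+U^\top U)^{-1}U^\top$. By this formula and (2.2), all vectors remain in the span of the cuts, and all computations require only their Gram matrix. ∎

**Theorem 2.5** (Number of cuts). *Suppose that a point $z_*$ and a number $\gamma>0$ satisfy $\langle a_t,z_t-z_*\rangle\ge\gamma$ for $0\le t<n$. Then*

$$
2\eta n\le\|z_*\|^2+\log\det\Big(I+\gamma^{-2}\sum_{t<n}a_ta_t^\top\Big).
$$

*Proof.* Write $a_t=\alpha_tu_t$ with $\alpha_t>0$. Then $s_t(z_*)\ge1+\gamma/\alpha_t$. Hence the terms $-\eta\log s_t(z_*)$ are nonpositive, and $u_tu_t^\top/s_t(z_*)^2\preceq\gamma^{-2}a_ta_t^\top$. The right-hand side of the claim is therefore at least $2V_n(z_*)$. Since $V_0(z_0)=0$, Lemma 2.3 and induction give $V_n(z_*)\ge\eta n$. ∎

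## Chapter 3. Multilevel framework

Throughout this chapter, Assumption 1 holds. We also fix $p\in[1,2]$ and a known bound

$$
\|T\|_p^p\le\Theta,\qquad m\le\Theta=\tilde O(m). \tag{3.1}
$$

By Theorem 2.1, $p=1$ is always admissible. For the grids of Lemma 2.2, so is $p=2$. A parameter $k\in[1,m]$ determines the size of the coarse level.

### 3.1 Coarse-level construction

Set $\lambda=(k/\Theta)^{2/p}\le1$ and $Y=\sqrt\lambda\,T(I+\lambda T^\top T)^{-1/2}$. Then $\|Y\|\le1$ and

$$
\|Y\|_2^2\le\sum_j\min\{1,\lambda\sigma_j(T)^2\}\le\lambda^{p/2}\|T\|_p^p\le k .
$$

Draw $S$ as in Lemma 1.5 and $G$ as in Theorem 1.2, and condition on the success of both. Define the *restriction operator* $R$ and an auxiliary operator $K$ by

$$
R=\sqrt\lambda\,SZ\in\mathbb R^{N_H\times N},\qquad K=RG .
$$

Both operators and their transposes can be applied in $\tilde O(m)$ operations.

**Lemma 3.1** (Transfer operators). *We have $\frac\lambda2M\preceq L^2+R^\top R\preceq3M$ and $\|K\|_p^p\le6N_H$.*

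*Proof.* Lemma 1.5 gives

$$
\tfrac12(I+\lambda T^\top T)\preceq I+\lambda T^\top S^\top ST\preceq\tfrac32(I+\lambda T^\top T).
$$

Multiplying by $L$ on both sides and using (2.1) proves the first claim.

The upper bound also gives $\lambda\sigma_j(ST)^2\le\frac12+\frac32\lambda\sigma_j(T)^2$. Since $ST$ has rank at most $N_H$ and $p\le2$, we obtain $\|\sqrt\lambda ST\|_p^p\le N_H+\frac32k$. Finally, $K=\sqrt\lambda\,ST(LG)$ and $\|LG\|\le\frac32$. ∎

**Definition 3.2** (Coarse model). *For $y\in\mathbb R^{N_H}$, let*

$$
E(y)=\min_{v\in C}\ \Phi(v)+\tfrac12\|Rv-y\|^2, \tag{3.2}
$$

*and let $v(y)$ be the minimizer.*

The function $E$ is the Moreau envelope of $y\mapsto\min\{\Phi(v):v\in C,\ Rv=y\}$. It is convex, and its gradient $\nabla E(y)=y-Rv(y)$ is $1$-Lipschitz. Moreover,

$$
\Phi(v(y))\le E(y),\qquad E(Rv)\le\Phi(v)\quad(v\in C).
$$

In particular, $E$ attains its minimum $\Phi_*$ at $y_*=Rv_*$. The box is enforced exactly on the fine level, so no coarse constraint set is needed.

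Problem (3.2) is a damped version of (Q), which we call a *fine solve*.

**Lemma 3.3** (Fine solve). *Let $\|y\|$ and $1/\xi$ be polynomially bounded. Then (3.2) can be solved to accuracy $\xi^2/2$ using $\tilde O(\lambda^{-1/2})$ obstacle problems, each with $\tilde O(m)$ additional operations. The resulting $v\in C$ satisfies*

$$
\Phi(v)\le E(y)+\xi^2/2,\qquad\|(y-Rv)-\nabla E(y)\|\le\xi .
$$

*Proof.* Apply Theorem 1.4 with

$$
\varphi(v)=\tfrac12\|Lv-b\|^2+\tfrac12\|Rv-y\|^2,\qquad J(v)=\tfrac\mu2\|v-\hat v\|^2+\iota_C(v),
$$

where $\iota_C$ is the indicator function of $C$. By Lemma 3.1, we may take $Q=3M$ and $\theta=\lambda/6$.

Each subproblem is an obstacle problem with the diffusion matrix $3M+\mu I$. Its data are polynomially bounded because the iterates lie in $C$, and an inverse-polynomial accuracy suffices.

For the last inequality, observe that the objective gap in (3.2) is at least $\frac12\|R(v-v(y))\|^2$. ∎

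### 3.2 The two-level method

One cycle halves a known bound $\delta$ on the objective gap. It uses $n=\lceil c_1N_H^{1/(p+1)}\rceil$ cuts, where $c_1$ is a sufficiently large absolute constant.

**Algorithm 2** (Two-level cycle)

**Require:** $v_0\in C$ with $\Phi(v_0)\le\Phi_*+\delta$.

**Ensure:** $v\in C$ with $\Phi(v)\le\Phi_*+\delta/2$.

1. Set $y_0=Rv_0$, $z_0=0$, $\beta=\sqrt{8\delta/(\eta n)}$ and $\zeta=\delta/(64n)$.
2. For $t=0,\dots,n-1$:
   - Set $\bar y_t=y_0+\beta Kz_t$.
   - By bisection, find $q_t$ on the segment $[y_t,\bar y_t]$ with
   $$E(q_t)\le E(y_t)+\zeta,\qquad\langle\nabla E(q_t),\bar y_t-q_t\rangle\ge-\zeta. \tag{3.3}$$
   - By a fine solve, compute $g_t$ with $\|g_t-\nabla E(q_t)\|\le\xi$.
   - Set $y_{t+1}=q_t-g_t$ and $a_t=\beta K^\top g_t$.
   - If $a_t=0$, leave the loop. Otherwise, obtain $z_{t+1}$ from Algorithm 1.
3. Return the result of a fine solve at the last point $y_{t+1}$.

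All fine solves use $\xi=\zeta/(2D)$, where $D=c_2nN_H\sqrt\delta$ and $c_2\ge2$ is a sufficiently large absolute constant. In particular, $\xi^2\le\zeta$.

### 3.3 Fine-level decrease

**Lemma 3.4** (Coarse iterates). *Each bisection needs $O(\log m)$ fine solves. The points $y_*,\bar y_t,q_t,y_t$ lie within distance $D/2$ of $y_0$. Furthermore,*

$$
E(y_{t+1})\le E(q_t)-\tfrac12\|\nabla E(q_t)\|^2+\zeta,\qquad\sum_t\|g_t\|^2\le5\delta. \tag{3.4}
$$

*Proof.* The operator $G$ is invertible, so we may write $v_*-v_0=\beta Gz_*$. By (1.1) and $\|(LG)^{-1}\|\le2$,

$$
y_*=y_0+\beta Kz_*,\qquad\|z_*\|^2\le8\delta/\beta^2=\eta n. \tag{3.5}
$$

We have $\|K\|\le6N_H$ and $\|z_t\|=O(n)$. For large $c_2$, the point $y_*$ and all the points $\bar y_t$ therefore lie within $D/4$ of $y_0$.

We show by induction that

$$
\|y_t-y_0\|\le D/4+3t\sqrt\delta\le D/2,\qquad E(y_t)\le\Phi_*+\delta+2t\zeta .
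$$

Both bounds hold for $t=0$. Given them at step $t$, let $\psi(\alpha)=E(y_t+\alpha(\bar y_t-y_t))$. The derivative $\psi'$ is $D^2$-Lipschitz, and a fine solve evaluates it with error at most $\xi D=\zeta/2$.

Start from $[\alpha_-,\alpha_+]=[0,1]$. Move $\alpha_-$ to the midpoint if the computed derivative there is nonpositive, and move $\alpha_+$ otherwise. Stop when the length is at most $\zeta/(2D^2)$, which takes $O(\log m)$ steps. Let $q_t$ correspond to $\alpha_-$.

Either $\alpha_-=0$ or $\psi'(\alpha_-)\le\zeta/2$, so convexity gives the first inequality in (3.3). By smoothness, it follows that $\|\nabla E(q_t)\|^2\le2(E(q_t)-\Phi_*)\le4\delta$.

The second inequality in (3.3) reads $(1-\alpha_-)\psi'(\alpha_-)\ge-\zeta$. If $\alpha_+<1$, then $\psi'(\alpha_+)\ge-\zeta/2$, and hence $\psi'(\alpha_-)\ge-\zeta$. If $\alpha_+=1$, then $1-\alpha_-\le\zeta/(2D^2)$ and $|\psi'(\alpha_-)|\le2\sqrt\delta D\le D^2$. The inequality holds in both cases.

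Smoothness also gives

$$
E(q_t-g_t)\le E(q_t)-\tfrac12\|\nabla E(q_t)\|^2+\tfrac12\|g_t-\nabla E(q_t)\|^2 .
$$

This proves the first part of (3.4). Since $\|g_t\|\le3\sqrt\delta$, it also completes the induction.

Summing over $t$ gives $\sum_t\|\nabla E(q_t)\|^2\le2\delta+4n\zeta$. Therefore $\sum_t\|g_t\|^2\le4\delta+10n\zeta\le5\delta$. ∎

**Lemma 3.5** (Fine-level decrease). *Algorithm 2 returns $v\in C$ with $\Phi(v)\le\Phi_*+\delta/2$.*

*Proof.* Suppose first that $E(q_t)\le\Phi_*+\delta/4$ for some $t$. By (3.3), (3.4) and Lemma 3.3, the output then has gap at most $\delta/4+2n\zeta+\zeta\le\delta/2$.

Suppose instead that $E(q_t)>\Phi_*+\delta/4$ at every step. Convexity and (3.3) give

$$
\langle\nabla E(q_t),\bar y_t-y_*\rangle\ge\langle\nabla E(q_t),q_t-y_*\rangle-\zeta\ge\delta/4-\zeta .
$$

By (3.5),

$$
\langle a_t,z_t-z_*\rangle=\langle g_t,\bar y_t-y_*\rangle\ge\delta/4-\zeta-\xi D\ge\delta/8=:\gamma .
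$$

In particular, no $a_t$ vanishes, and all $n$ cuts are made. Let $\Gamma$ be the matrix with columns $g_t$. Theorem 2.5 and (3.5) yield

$$
\eta n\le\sum_j\log\Big(1+\frac{\beta^2}{\gamma^2}\sigma_j(K^\top\Gamma)^2\Big). \tag{3.6}
$$

Define $\nu\in[\frac23,1]$ by $\frac1\nu=\frac1p+\frac12$. For $x\ge0$, we have $\log(1+x^2)\le\frac2\nu\log(1+x^\nu)\le3x^\nu$. Horn's inequality [21, Theorem 3.3.14] and Hölder's inequality give

$$
\sum_j\sigma_j(K^\top\Gamma)^\nu\le\sum_j\sigma_j(K)^\nu\sigma_j(\Gamma)^\nu\le\|K\|_p^\nu\|\Gamma\|_2^\nu .
$$

Since $\|\Gamma\|_2^2\le5\delta$, inequality (3.6) becomes

$$
\eta n\le3\Big(\frac{2560\,\|K\|_p^2}{\eta n}\Big)^{\nu/2}.
$$

Now $2\nu/(2+\nu)=p/(p+1)$. Hence $n=O(\|K\|_p^{p/(p+1)})=O(N_H^{1/(p+1)})$, with an absolute constant that does not depend on $c_1$. For large $c_1$, this contradicts the choice of $n$. ∎

### 3.4 Complexity

**Theorem 3.6** (Cost of the two-level method). *Under Assumption 1 and (3.1), let $1\le k\le m$. With high probability, (Q) can be solved to accuracy $m^{-c}$ using*

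$$
\tilde O\big(k^{1/(p+1)}(m/k)^{1/p}\big)
$$

*obstacle problems, each with $\tilde O(m)$ additional operations, and $\tilde O(k^{(p+3)/(p+1)})$ operations on the coarse level.*

*Proof.* Start from any $v_0\in C$ with $\delta=1+\Phi(v_0)$, which is polynomially bounded. By Lemma 3.5, $O(\log m)$ cycles suffice. Throughout these cycles, the coarse points and $1/\xi$ are polynomially bounded.

A cycle makes $\tilde O(n)$ fine solves, where $n=\tilde O(k^{1/(p+1)})$. Each fine solve uses $\tilde O(\lambda^{-1/2})=\tilde O((m/k)^{1/p})$ obstacle problems. A union bound covers all randomized calls.

On the coarse level, store $g_t$ and $h_t=\beta^2KK^\top g_t$, both in $\mathbb R^{N_H}$. Computing $h_t$ costs $\tilde O(m)$. Then

$$
\langle a_i,a_j\rangle=\langle g_i,h_j\rangle,\qquad z_t=\sum_i\alpha_ia_i\ \Longrightarrow\ \bar y_t=y_0+\sum_i\alpha_ih_i .
$$

By Lemma 2.4, each cut costs a further $O(nN_H+n^3)$ operations. The total per cycle is $O(n^2N_H+n^4)$, which is $\tilde O(k^{(p+3)/(p+1)})$ because $p\ge1$. ∎

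**Theorem 3.7** (Main theorem). *Let $L$ be a diffusion matrix with at most $\Delta$ nonzeros per row, let $m=\Delta N$, and let Assumption 1 hold. With high probability, (Q) can be solved to accuracy $m^{-c}$:*

1. *in $m^{8/5+o(1)}$ operations;*
2. *in $N^{15/11+o(1)}$ operations, if $L$ is as in Lemma 2.2 with fixed $\chi$.*

*Proof.* By Theorem 1.3, each obstacle problem costs $m^{1+o(1)}$.

For $p=1$, Theorem 3.6 gives the total $m^{o(1)}(m^2k^{-1/2}+k^2)$. Take $k=m^{4/5}$.

For $p=2$, it gives $m^{o(1)}(m^{3/2}k^{-1/6}+k^{5/3})$. Take $k=m^{9/11}$. ∎

## Chapter 4. Applications and limits

### 4.1 Applications

**Corollary 4.1** (PGN and PGN-LM). *Let $F(x)=Ax+g(x)-f$, where $A$ is a diffusion matrix with boundedly many nonzeros per row, and $g$ acts componentwise with $g_i'\ge0$. At an iterate $x$, set $L=F'(x)$, $b=Lx-F(x)$ and $\hat v=x$. If Assumption 1 holds, then the next PGN iterate, or the PGN-LM trial point, can be computed to Euclidean error $N^{-c}$ in $N^{8/5+o(1)}$ operations, with high probability.*

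*Proof.* The matrix $L=A+\operatorname{diag}(g_i'(x_i))$ is a diffusion matrix, and the required point solves (Q). Apply Theorem 3.7 with a larger value of $c$. Then (1.1) and the polynomial bound on $\|L^{-1}\|$ give the Euclidean error. ∎

The two-dimensional problem of [1] has $g_i(x_i)=e^{x_i}$ and the five-point matrix, so Lemma 2.2 applies to it. For polynomially bounded data and box bounds of size $O(\log N)$, each PGN step costs $N^{15/11+o(1)}$.

The same subproblem arises in statistics as the dual of graph trend filtering [22].

**Corollary 4.2** (Graph trend filtering). *Let $L_0$ be the Laplacian of a graph of bounded degree. Suppose that its weights, their inverses, $b$ and $\alpha>0$ are polynomially bounded. Then the minimizer of*

$$
\tfrac12\|x-b\|^2+\alpha\sum_i|(L_0x)_i|
$$

*can be computed to any inverse-polynomial Euclidean error in $N^{8/5+o(1)}$ operations, with high probability.*

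*Proof.* By duality, the minimizer is $b-L_0v_*$, where $v_*$ minimizes $\frac12\|L_0v-b\|^2$ over $[-\alpha,\alpha]^N$. Replace $L_0$ by the diffusion matrix $L_0+\epsilon I$. For a small inverse-polynomial $\epsilon$, this changes the objective on the box by less than any prescribed inverse polynomial. Apply Theorem 3.7, followed by (1.1), which remains valid for $L_0$. ∎

### 4.2 Jacobians without diagonal dominance

If $e^u$ is replaced by $-e^u$, the Jacobian keeps its nonpositive off-diagonal entries and may remain positive definite, but its row sums can be negative. For general graphs, even slightly negative row sums make (Q) as hard as linear programming. The circuit encoding used below is standard; see [23].

By *sparse linear feasibility* we mean the following task. We are given an integer system $Px=h$ with $s$ nonzeros, no zero rows or columns, and polynomially bounded entries. The system has a solution in the unit cube. We must find a point of the cube whose residual is below a prescribed inverse polynomial in $s$. Linear programs with polynomially bounded data and variables reduce to this task, up to inverse-polynomial errors, by bisection on the objective value.

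**Proposition 4.3.** *Consider (Q) with $\mu=0$ and polynomially bounded data, where $L$ is symmetric positive definite, with nonpositive off-diagonal entries and at most four nonzeros per row. Suppose that all such problems can be solved to any inverse-polynomial accuracy in $O(N^a)$ operations, where $a\ge1$. Then sparse linear feasibility can be solved in $\tilde O(s^a)$ operations.*

*Proof.* Compute $Px-h$ from $x$ and the constant $1$ by a circuit whose gates return minus the sum of one or two distinct inputs. Copying, doubling and addition give such a circuit with $O(s\log s)$ gates, in which each value is used at most twice. The number of paths from any gate to output $i$ is at most $\sum_j|P_{ij}|+|h_i|$. Gate values and error amplification are therefore polynomially bounded.

Collect all values of the circuit in a vector $x'$. The gate equations read $Xx'=0$, where $X$ is a zero–one matrix with at most three ones in each row and column. Hence $\|X\|\le3$.

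Let $C'$ be the box that confines the inputs to $[0,1]$, fixes the constant at $1$ and the outputs at $0$, and gives the other values sufficiently large polynomial bounds. Then $Xx'=0$ is solvable in $C'$. Conversely, any $x'\in C'$ yields a point $x$ with $\|Px-h\|\le s^{O(1)}\|Xx'\|$.

For $\epsilon>0$, define

$$
L=\begin{pmatrix}I&-\epsilon X\\-\epsilon X^\top&10\epsilon^2I\end{pmatrix},\qquad C=\{0\}\times\epsilon^{-1}C',\qquad b=0 .
$$

The matrix $L$ is positive definite because $\|X\|^2<10$. For $v=(0,x'/\epsilon)$,

$$
\|Lv\|^2=\|Xx'\|^2+100\epsilon^2\|x'\|^2 .
$$

Taking $\epsilon$ and the accuracy to be small inverse polynomials makes $\|Xx'\|$ as small as required. ∎

In this construction, $L+3\epsilon I$ is a diffusion matrix. An inverse-polynomial violation of diagonal dominance is thus enough to encode general sparse linear programs.

## Conclusions & Outlook

The scaled projection in the Proximal Gauss–Newton method has subquadratic cost for every diffusion matrix of bounded degree with polynomially bounded data. Damping by the squared fluxes reduces the step to obstacle problems. The trace-norm bound on the flux operator then limits the work left for the coarse level.

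The result concerns the cost of one step, and does not enlarge the region in which the outer iteration converges. It is also asymptotic: our constants are large, and the flow algorithm of [6] is not a practical solver.

Three questions remain open.

- **The exponent.** With $k=m$, Theorem 3.6 needs only $\tilde O(\sqrt m)$ obstacle problems, but the coarse algebra then costs $\tilde O(m^2)$. Reducing that cost to $m^{3/2}$ would give the exponent $3/2$ on all graphs of bounded degree, matching the bound known for planar linear programs [8].
- **High degree.** Our bound depends on $\Delta N$. We do not know whether the number of edges can replace it.
- **Convection.** The proof of Theorem 2.1 uses the symmetry of $L$. An analogue for conservative convection–diffusion matrices would be a first step toward extending the method.
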